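\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hyp}[thm]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}
\title[Conditional laws of moment estimators]{Conditional laws of the moment
estimators in a long memory Gaussian AR(1) model with non-zero mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an AR(1) model driven by a Gaussian noise with Hurst index
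$H\in(\frac12,\frac34)$, the moment estimators of the slope and the intercept
are known to be asymptotically independent. We ask what is left of this
independence when the slope estimator is wrong. For every $H\in(\frac12,1)$, we
find all limit laws of the intercept estimator given a value of the slope
estimator bounded away from one. At atypical values the sample mean remains
asymptotically normal at the usual rate, and its variance is multiplied by a
factor between $0.98$ and $1.062$. For $H>\frac34$, conditional normality fails
exactly at the typical values. We also determine the sharp zone of asymptotic
independence, and show that overestimation of the slope is caused by an
antisymmetric spurious trend.
\end{abstract}
\maketitle

\section{Introduction}
Let $\xi=(\xi_t,t\in\mathbb Z)$ be a centered stationary Gaussian sequence with
covariance function $R_\xi$, and let
\begin{equation}\label{model}
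X_t=\alpha+\theta X_{t-1}+\xi_t,\qquad X_0=0,\qquad 0<\theta<1 .
\end{equation}
Put $\mu=\alpha/(1-\theta)$, $Y_t=\sum_{j\ge0}\theta^j\xi_{t-j}$,
$R_Y(k)=E(Y_0Y_k)$ and $f(\theta)=R_Y(0)$. Then
\begin{equation}\label{Xt}
X_t=\mu+Y_t-\theta^t(\mu+Y_0).
\end{equation}
Denote $\bar X=\frac1n\sum_{t=1}^nX_t$ and
$S_n=\frac1n\sum_{t=1}^n(X_t-\bar X)^2$. Extending the zero mean case treated in
\cite{CTL}, Lu \cite{Lu} introduced the moment estimators
\[
\hat\theta_n=f^{-1}(S_n),\qquad \hat\alpha_n=(1-\hat\theta_n)\bar X,
\]
and showed that for $H<\frac34$ they are jointly asymptotically normal with a
diagonal covariance matrix. The limit law of $S_n$ for larger $H$ is in
\cite{Hos}. For the Vasicek model, which is the continuous time analogue, joint
limit laws for all $H>\frac12$ are in \cite{NT} and Berry--Esseen bounds are in
\cite{Dou}.

These results describe samples in which $\hat\theta_n$ is within a few standard
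errors of $\theta$. They leave open the following question: \emph{if
$\hat\theta_n$ takes a prescribed value, possibly far from $\theta$, what is the
law of $\hat\alpha_n$?}

There is a reason to expect that $\bar X$ is then not even consistent. A
Gaussian field conditioned on its sum of squares is a spherical model in the
sense of Berlin and Kac \cite{BK}. In the ferromagnetic model, any excess of the
sum of squares over a critical value condenses into the constant mode and
shifts the mean; see \cite{Luk} for a general treatment with periodic boundary
conditions. Nearly constant optimal paths also appear in the physics literature
on large deviations of long memory Gaussian processes \cite{VM}. We will see
that this expectation is correct when the data are centered at $\mu$, and wrong
when they are centered at $\bar X$. The joint large deviation principle of
\cite{BR}, for the short memory Vasicek model, is the closest statistical
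result that we know. A large deviation principle does not determine
conditional fluctuations, and to our knowledge they have not been studied for
these estimators.

We work under the following assumption.

\begin{hyp}\label{hyp}
For some $H\in(\frac12,1)$ and $\sigma_1>0$, we have $R_\xi\ge0$ and
\[
R_\xi(k)\sim\sigma_1^2H(2H-1)k^{2H-2},\qquad k\to\infty .
\]
The spectral density of $\xi$ is $|1-e^{i\lambda}|^{1-2H}$ times a positive
continuous function on $[-\pi,\pi]$.
\end{hyp}

The sign condition and the spectral condition are additions to the hypothesis
of \cite{Lu}, and both examples of that paper satisfy them. The sign condition
makes $f(\theta)=\sum_{i,j\ge0}\theta^{i+j}R_\xi(i-j)$ an increasing bijection
from $(0,1)$ to $(R_\xi(0),\infty)$ with $f'>0$. We set $\hat\theta_n=0$ if
$S_n\le R_\xi(0)$. For $\vartheta\in(0,1)$, conditioning on
$\hat\theta_n=\vartheta$ means conditioning on $S_n=f(\vartheta)$. We always use
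the version of the conditional law that is weakly continuous in $\vartheta$,
obtained by writing the Gaussian density in polar coordinates.

Denote $\sigma=\sigma_1/(1-\theta)$ and
\[
G_n=\frac{n^{1-H}(\bar X-\mu)}{\sigma}.
\]
Since
\begin{equation}\label{alpha}
n^{1-H}(\hat\alpha_n-\alpha)
=(1-\hat\theta_n)\sigma G_n-\mu n^{1-H}(\hat\theta_n-\theta),
\end{equation}
the question is to find the law of $G_n$ given $\hat\theta_n$.

The answer involves one operator. On $L^2(0,1)$, let
\[
Kg(x)=H(2H-1)\int_0^1|x-y|^{2H-2}g(y)\dif y,\qquad Pg=g-\ip g1,\qquad A=PKP .
\]
Let $\nu_1\ge\nu_2\ge\dots>0$ be the eigenvalues of $A$ on the functions with
mean zero, with orthonormal eigenfunctions $\varphi_j$. The words \emph{even} and
\emph{odd} refer to the reflection $x\mapsto1-x$. Define
\[
\kappa_-=\frac{2H\,\Gamma(H+\frac12)\Gamma(3-2H)}{\Gamma(\frac32-H)},\qquad
b_j=\frac{\ip{K1}{\varphi_j}}{\sqrt{\nu_j}},\qquad
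V(z)=\kappa_-+\sum_{j\ge2}\frac{b_j^2}{1-z\nu_j}.
\]
The constant $\kappa_-$ is the classical efficiency of the sample mean, and it
exceeds $0.98$ \cite{Ade,ST}.

\begin{thm}\label{spec}
We have $\nu_1>\nu_2$, and $\varphi_1$ is odd. The function $V$ is strictly
increasing on $(-\infty,1/\nu_2)$, with $V(-\infty)=\kappa_-$ and $V(0)=1$.
Moreover,
\[
1<\kappa_+:=V(1/\nu_1)
=\frac{\int_0^1x^{2H}\varphi_1(x)\dif x}{\int_0^1x\,\varphi_1(x)\dif x}
\le H4^{1-H}\le\frac2{e\log2}<1.062 .
\]
\end{thm}

The scale on which $\hat\theta_n$ begins to carry information about $G_n$ is
\[
w_n=\frac{n^{1-2H}}{\sigma^2}\sum_{|k|<n}R_Y^2(k)\asymp
\begin{cases}
n^{1-2H},&H<\frac34,\\ n^{-1/2}\log n,&H=\frac34,\\ n^{2H-2},&H>\frac34.
\end{cases}
\]
Our main result is the following.

\begin{thm}\label{main}
Assume Hypothesis~\ref{hyp}. Let $0<\vartheta_n\le\bar\theta<1$ satisfy
\[
x_n:=\frac{f(\vartheta_n)-f(\theta)}{w_n}\longrightarrow x\in[-\infty,\infty].
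\]
Then the law of $G_n$ given $\hat\theta_n=\vartheta_n$ converges in total
variation. The limit is as follows.
\begin{enumerate}
\item If $x=\pm\infty$, it is $\cN(0,\kappa_\pm)$. This covers every fixed
$\vartheta_n=\vartheta\ne\theta$ and every $H\in(\frac12,1)$.
\item If $x\in\R$ and $H\le\frac34$, it is $\cN\big(0,V(x\wedge\nu_1^{-1})\big)$.
\item If $x\in\R$ and $H>\frac34$, it is the law of
$\sqrt{\kappa_-}Z_0+\sum_{j\ge2}b_jZ_j$ given
\[
\sum_{j\ge1}\nu_j(Z_j^2-1)=1+\gamma_Hx,\qquad
\gamma_H=\frac{2H^2(2H-1)^2}{4H-3},
\]
where the $Z_j$ are independent standard normal variables. This law is not
normal for any $x$.
\end{enumerate}
\end{thm}

Every sequence $(x_n)$ has a subsequence converging in $[-\infty,\infty]$, so the
list is complete. For $H\le\frac34$, the limiting variance increases with the
estimate until $x=1/\nu_1$ and is constant from there on.

\begin{cor}\label{zone}
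Assume Hypothesis~\ref{hyp}.
\begin{enumerate}
\item If $H\le\frac34$, then for every $\bar\theta<1$,
\[
\sup_{0<\vartheta\le\bar\theta}d_{TV}\Big(\mathcal L(G_n\mid\hat\theta_n=\vartheta),\
\cN\Big(0,V\Big(\frac{f(\vartheta)-f(\theta)}{w_n}\wedge\frac1{\nu_1}\Big)\Big)\Big)
\longrightarrow0 .
\]
\item Let $H<\frac34$ and $\vartheta_n\to\theta$. The law of
$n^{1-H}(\hat\alpha_n-\alpha)$ given $\hat\theta_n=\vartheta_n$ converges to the
unconditional limit $\cN(0,\sigma_1^2)$ if and only if
\[
n^{2H-1}(\vartheta_n-\theta)\to0\quad\text{and}\quad
\alpha\,n^{1-H}(\vartheta_n-\theta)\to0 .
\]
\end{enumerate}
\end{cor}

The next theorem explains why the sample mean survives an overestimation of
$\theta$.

\begin{thm}\label{trend}
Assume Hypothesis~\ref{hyp}. Fix $\vartheta\in(\theta,1)$ and put
$\Delta=f(\vartheta)-f(\theta)$.
\begin{enumerate}
\item Given $\hat\theta_n=\vartheta$, there are random signs $\epsilon_n$,
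asymptotically uniform on $\{-1,1\}$, such that for every $g\in L^2(0,1)$,
\[
\int_0^1\Big(X_{\lceil nx\rceil}-\mu-\epsilon_n\sqrt\Delta\,\varphi_1(x)\Big)
g(x)\dif x\longrightarrow0\quad\text{in probability}.
\]
\item Let $\tilde\theta_n=f^{-1}\big(\frac1n\sum_{t=1}^n(X_t-\mu)^2\big)$ be the
estimator with known mean. Given $\tilde\theta_n=\vartheta$, the same statement
holds with $\varphi_1$ replaced by the positive unit eigenfunction $\varphi_*$ of
$K$. In particular, $|\bar X-\mu|\to\sqrt\Delta\ip{\varphi_*}1>0$ in probability.
\end{enumerate}
\end{thm}

Finally, a form of independence persists in an explicit region when both
statistics are wrong.

\begin{thm}\label{ldp}
Under Hypothesis~\ref{hyp}, the pair $(S_n-f(\theta),\bar X-\mu)$ satisfies a
large deviation principle with speed $n^{2-2H}/\sigma^2$ and good rate function
\[
I(y,x)=\frac12\sup_{z\le1/\nu_1}\Big\{zy+\frac{x^2}{V(z)}\Big\}.
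\]
We have $I(y,x)=\frac y{2\nu_1}+\frac{x^2}{2\kappa_+}$ if and only if
$y\ge c_*x^2$, where $c_*=V'(1/\nu_1)/\kappa_+^2$.
\end{thm}

\begin{example}
The fractional Gaussian noise with $H>\frac12$ has positive covariances and a
spectral density proportional to
$|1-e^{i\lambda}|^2\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2H-1}$. It satisfies
Hypothesis~\ref{hyp} with $\sigma_1=1$.
\end{example}

\begin{example}
The Gaussian ARFIMA$(0,d,0)$ noise with $0<d<\frac12$ has positive covariances
and a spectral density proportional to $|1-e^{i\lambda}|^{-2d}$. It satisfies
Hypothesis~\ref{hyp} with $H=d+\frac12$.
\end{example}

Below, $n$ is large, and the letters $C$ and $c$ stand for positive constants
that do not depend on $n$.

\section{Preliminary}
We collect here the known facts used in the proofs. The first is due to
Adenstedt \cite{Ade}; see also \cite{ST} and the survey \cite{Gin}.

\begin{thm}\label{aden}
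Let $\xi$ have a spectral density as in Hypothesis~\ref{hyp}. Let $\Xi_n$ be the
covariance matrix of $(\xi_1,\dots,\xi_n)$ and $\mathbf 1=(1,\dots,1)^T$. The
variance of the best linear unbiased estimator of the mean satisfies
\[
(\mathbf 1^T\Xi_n^{-1}\mathbf 1)^{-1}\sim
\kappa_-\operatorname{Var}\Big(\frac1n\sum_{t=1}^n\xi_t\Big).
\]
\end{thm}

Its continuous counterpart is the following identity (see \cite{NVV}). The
probability density $w$ on $(0,1)$ proportional to $(x(1-x))^{1/2-H}$ satisfies
\begin{equation}\label{Kw}
Kw=\kappa_-\quad\text{on }(0,1).
\end{equation}
Note that $w\in L^2(0,1)$ because $H<1$.

The operator $K$ is compact. If $g$ is extended by zero and
$\hat g(\omega)=\int e^{-i\omega x}g(x)\dif x$, then
\begin{equation}\label{four}
\ip g{Kg}=\frac{c_H}{2\pi}\int_\R|\hat g(\omega)|^2|\omega|^{1-2H}\dif\omega,
\qquad c_H=\Gamma(2H+1)\sin(\pi H).
\end{equation}
Thus $K$ is positive definite. Its kernel is positive, so by Jentzsch's theorem
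its largest eigenvalue is simple and has a positive eigenfunction $\varphi_*$.
We refer to \cite{CK} for the spectral theory of $K$.

For independent standard normal $Z_j$ and real coefficients,
\begin{equation}\label{cf}
Ee^{i\tau\sum_j[l_j(Z_j^2-1)+k_jZ_j]+is\sum_jc_jZ_j}
=\prod_j\frac{e^{-i\tau l_j}}{(1-2i\tau l_j)^{1/2}}
\exp\Big(-\frac{(\tau k_j+sc_j)^2}{2(1-2i\tau l_j)}\Big).
\end{equation}
The modulus of this expression is at most $\prod_j(1+4\tau^2l_j^2)^{-1/4}$.

We also use two parts of the G\"artner--Ellis theorem \cite[Section 2.3]{DZ}.

\begin{thm}\label{GE}
Let $F_n$ be random vectors in $\R^2$ and $N=N_n\to\infty$. Suppose that
$N^{-1}\log Ee^{N\ip\zeta{F_n}}$ converges to a finite differentiable function
$\Phi(\zeta)$ on an open convex set $O$ containing $0$.
\begin{enumerate}
\item The large deviation upper bound holds for closed sets, with speed $N$ and
rate function $\sup_{\zeta\in O}\{\ip\zeta\cdot-\Phi(\zeta)\}$.
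\item If $\zeta\in O$ and $B$ is a neighborhood of $\nabla\Phi(\zeta)$, then
\[
\liminf_{n\to\infty} N^{-1}\log \mathbb P(F_n\in B)
\ge\Phi(\zeta)-\ip\zeta{\nabla\Phi(\zeta)}.
\]
\end{enumerate}
\end{thm}

\section{Proofs of The Spectral Properties}

\noindent{\it Proof of Theorem~\ref{spec}.}
We first separate $\nu_1$ from $\nu_2$. The comparison with the Laplacian through
Jensen's inequality is a familiar device for fractional operators; see
\cite{CS}. For $\|g\|=1$, the function $|\hat g|^2/2\pi$ is a probability
density.

Let $g=\sqrt2\sin(2\pi x)$. It has mean zero, and its extension by zero belongs to
the Sobolev space $W^{1,2}(\R)$. Since $t\mapsto t^{1/2-H}$ is strictly convex,
\eqref{four} gives
\[
\nu_1\ge\ip g{Kg}>c_H\|g'\|^{1-2H}=c_H(2\pi)^{1-2H}.
\]
Now let $g$ be any unit vector orthogonal to $1$ and to $\cos(\pi x)$. Its
primitive $u(x)=\int_0^xg$ vanishes at $0$ and $1$ and is orthogonal to
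$\sin(\pi x)$. Expanding $u$ in sines, we get $\|u\|\le1/(2\pi)$. Since
$|\hat u|=|\hat g|/|\omega|$ and $t\mapsto t^{H-1/2}$ is concave,
\[
\ip g{Kg}\le c_H\|u\|^{2H-1}\le c_H(2\pi)^{1-2H}.
\]
By the min-max principle, $\nu_2<\nu_1$. The operator $A$ commutes with the
reflection, so $\varphi_1$ is even or odd. Even functions are orthogonal to
$\cos(\pi x)$, so $\varphi_1$ is odd. In particular $b_1=0$ and
$K\varphi_1=\nu_1\varphi_1$.

For odd $g$ we have
\[
\ip g{Kg}=2H(2H-1)\iint_{(0,\frac12)^2}
\big(|x-y|^{2H-2}-(1-x-y)^{2H-2}\big)g(x)g(y)\dif x\dif y ,
\]
and this kernel is positive. If $\varphi_1$ changed sign on $(0,\frac12)$,
replacing it there by $|\varphi_1|$ would strictly increase the form. Hence
$\varphi_1$ has constant sign on $(0,\frac12)$.

By \eqref{Kw}, $PK1=A(1-w)$. Therefore $b_j=\sqrt{\nu_j}\ip{1-w}{\varphi_j}$ and
\begin{equation}\label{mass}
\sum_jb_j^2=\ip{1-w}{K(1-w)}=1-\kappa_->0,
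\end{equation}
where we used $\ip1{K1}=1$. This proves the monotonicity of $V$ and gives its
values at $-\infty$ and $0$.

Let $u$ now be the multiple of $\int_0^x\varphi_1$ with integral one. It is even
and nonnegative, and it vanishes at $0$ and $1$. Thus its extension by zero is in
$W^{1,2}(\R)$, and $(Ku)'=K(u')=\nu_1u'$ on $(0,1)$. It follows that $Ku-\nu_1u$ is
constant. Applying $P$, we obtain $(\nu_1-A)(u-1)=PK1$, so
\[
\ip{u-1}{\varphi_j}=\frac{b_j\sqrt{\nu_j}}{\nu_1-\nu_j},\qquad j\ge2.
\]
Together with \eqref{mass}, this gives
\[
\ip{K1}u=1+\sum_{j\ge2}\frac{b_j^2\nu_j}{\nu_1-\nu_j}=V(1/\nu_1).
\]
Now $K1(x)=H(x^{2H-1}+(1-x)^{2H-1})\le H4^{1-H}$ and $u$ is a probability density,
so $\kappa_+\le H4^{1-H}$. The last expression is largest at $H=1/\log4$. Finally,
integration by parts gives $\ip{K1}u=-\int_0^1x^{2H}u'$ and $1=-\int_0^1xu'$,
which is the stated formula for $\kappa_+$. \qed

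\medskip
Next we pass to the finite sample. Denote
\[
N=n^{2-2H}/\sigma^2,\qquad a_n=n/N=\sigma^2n^{2H-1}.
\]
We identify $y\in\R^n$ isometrically with the step function
$\sqrt n\,y_{\lceil nx\rceil}$, and extend matrices by zero on the orthogonal
complement of the step functions. The vector $W=a_n^{-1/2}(X_t-\mu)_{t\le n}$
becomes the function $\sqrt N(X_{\lceil nx\rceil}-\mu)$. Thus
\[
G_n=\ip W1,\qquad T_n:=\|PW\|^2=NS_n .
\]
Let $K_n$ be the covariance operator of $W$, and $A_n=PK_nP$. Let
$\nu_{1,n}\ge\dots\ge\nu_{n-1,n}>0$ be the nonzero eigenvalues of $A_n$, with
orthonormal eigenvectors $\varphi_{j,n}$. Put
\[
U_j=\frac{\ip W{\varphi_{j,n}}}{\sqrt{\nu_{j,n}}},\qquad \delta_j=EU_j,\qquad
b_{j,n}=\frac{\ip{K_n1}{\varphi_{j,n}}}{\sqrt{\nu_{j,n}}},\qquad
\Lambda_n=\sum_j\nu_{j,n}^2 .
\]
The $U_j$ are independent with laws $\cN(\delta_j,1)$. Regressing $G_n$ on them, we
get
\begin{equation}\label{dec}
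T_n=\sum_j\nu_{j,n}U_j^2,\qquad G_n=B_n+\sum_jb_{j,n}U_j,
\end{equation}
where $B_n$ is Gaussian and independent of $(U_j)$. Write
$\beta_n^2=\operatorname{Var}B_n$.

The initial condition destroys the reflection symmetry, so $b_{1,n}$ need not
vanish. Under the conditioning, $U_1$ may be as large as $\sqrt N$, and
$b_{1,n}\to0$ would not be enough. Part (2) below supplies the rate we need.

\begin{prop}\label{disc}
Under Hypothesis~\ref{hyp}, the following statements hold.
\begin{enumerate}
\item $\|K_n-K\|\to0$. Hence $\nu_{j,n}\to\nu_j$ for each $j$, and
$\varphi_{1,n}\to\varphi_1$ for a suitable choice of signs.
\item $|b_{1,n}|+|\delta_1|\le Cn^{-1/2}$.
\item $\beta_n^2\to\kappa_-$, $\sum_j\delta_j^2\le C$ and
$\sum_j\nu_{j,n}\delta_j^2\to0$.
\item The measure $\pi_n$ with masses $b_{j,n}^2$ at the points $\nu_{j,n}$
converges weakly to the measure $\pi_\infty$ with masses $b_j^2$ at the points
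$\nu_j$. Also $\sum_j|b_{j,n}\delta_j|\to0$ and $EB_n\to0$.
\item $\sum_j\nu_{j,n}=Nf(\theta)-1+o(1)$. If $H\le\frac34$, then
$\Lambda_n\sim Nw_n\to\infty$. If $H>\frac34$, then $(\nu_{j,n})_j\to(\nu_j)_j$ in
$\ell^2$ and $Nw_n\to\gamma_H$. In both cases $\Lambda_n=o(N)$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Since $R_Y(k)=(1-\theta^2)^{-1}\sum_{l\in\mathbb Z}\theta^{|l|}R_\xi(k-l)$,
dominated convergence gives $R_Y(k)\sim\sigma^2H(2H-1)k^{2H-2}$. The matrix
$K_n^0=a_n^{-1}(R_Y(s-t))_{s,t\le n}$ has integral kernel
$NR_Y(\lceil nx\rceil-\lceil ny\rceil)$. This kernel is bounded by
$C|x-y|^{2H-2}$, and it converges to the kernel of $K$ uniformly on each set
$\{|x-y|\ge\varepsilon\}$. By Schur's test, $\|K_n^0-K\|\to0$.

Let $v=(\theta^t)_{t\le n}$ and $r=(R_Y(t))_{t\le n}$. By \eqref{Xt},
\begin{equation}\label{pert}
m:=EW=-\mu a_n^{-1/2}v,\qquad
K_n-K_n^0=a_n^{-1}\big(f(\theta)vv^T-vr^T-rv^T\big).
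\end{equation}
We have $\|r\|^2\le C\sum_t|r_t|\le Ca_n$, so $\|K_n-K_n^0\|\le Ca_n^{-1/2}$.

(2) Let $\nu_n^0$ be the largest eigenvalue of $PK_n^0P$ and $\varphi_n^0$ a unit
eigenvector. The eigenvalue is simple, and we may assume
$\varphi_n^0\to\varphi_1$. As $PK_n^0P$ commutes with the reflection,
$\varphi_n^0$ is odd. By Young's inequality, $PK_n^0$ is bounded from $L^p$ to $L^q$
uniformly in $n$ whenever $0\le\frac1p-\frac1q<2H-1$. Finitely many applications
of the eigenvalue equation give $\|\varphi_n^0\|_{L^\infty}\le C$. So the
coordinates of $\varphi_n^0$ in $\R^n$ are $O(n^{-1/2})$, and
\[
|\ip v{\varphi_n^0}|\le Cn^{-1/2},\qquad |\ip r{\varphi_n^0}|\le Ca_nn^{-1/2}.
\]
By \eqref{pert}, $\|(K_n-K_n^0)\varphi_n^0\|\le Cn^{-1/2}$, and hence
$\|(A_n-\nu_n^0)\varphi_n^0\|\le Cn^{-1/2}$. The eigenvalues $\nu_{j,n}$ with
$j\ge2$ stay away from $\nu_n^0$. Expanding $\varphi_n^0$ in the basis
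$(\varphi_{j,n})$, we obtain $\|\varphi_{1,n}-\varphi_n^0\|\le Cn^{-1/2}$. Since
$\ip1{K_n^0\varphi_n^0}=0$ by parity, both $\ip{K_n1}{\varphi_{1,n}}$ and
$\ip m{\varphi_{1,n}}$ are $O(n^{-1/2})$.

(3) Let $(Dy)_t=y_t-\theta y_{t-1}$ with $y_0=0$, and let
$|y|_\xi^2=y^T\Xi_n^{-1}y$. The spectral density of $\xi$ is bounded below, so
$|y|_\xi\le C\|y\|$. We have
\[
a_nDK_nD^T=\Xi_n,\qquad D\mathbf 1=(1-\theta)\mathbf 1+\theta e_1,\qquad
Dv=\theta e_1,
\]
where $e_1$ is the first coordinate vector. The residual variance $\beta_n^2$ is
the minimum of $\ip g{K_ng}$ over step functions with $\ip g1=1$. Therefore
\[
\beta_n^2=\ip1{K_n^{-1}1}^{-1}=\frac N{|D\mathbf 1|_\xi^2}
=\frac N{((1-\theta)|\mathbf 1|_\xi+O(1))^2}.
\]
Theorem~\ref{aden} gives $|\mathbf 1|_\xi^{-2}\sim\kappa_-\sigma_1^2n^{2H-2}$, so
$\beta_n^2\to\kappa_-$. By Bessel's inequality,
\[
\sum_j\delta_j^2\le\ip m{K_n^{-1}m}=\mu^2|Dv|_\xi^2\le C,\qquad
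\sum_j\nu_{j,n}\delta_j^2\le\|m\|^2\to0 .
\]

(4) Let $F$ be continuous and vanish near $0$, and put $F_1(t)=F(t)/t$. By (1),
\[
\int F\dif\pi_n=\ip{PK_n1}{F_1(A_n)PK_n1}\longrightarrow\int F\dif\pi_\infty .
\]
The total mass of $\pi_n$ is $\ip1{K_n1}-\beta_n^2\to1-\kappa_-$. By \eqref{mass}
this limit is the total mass of $\pi_\infty$. So no mass escapes to $0$, and
$\pi_n\to\pi_\infty$ weakly. Splitting the sum according to whether
$\nu_{j,n}\le\varepsilon$, we get
\[
\sum_j|b_{j,n}\delta_j|\le C\pi_n([0,\varepsilon])^{1/2}+C\varepsilon^{-1/2}\|m\| .
\]
Let $n\to\infty$ and then $\varepsilon\to0$. Finally,
$EB_n=\ip m1-\sum_jb_{j,n}\delta_j\to0$.

(5) We have $\operatorname{tr}A_n=\operatorname{tr}K_n-\ip1{K_n1}$ and
$\operatorname{tr}K_n^0=Nf(\theta)$, while $K_n-K_n^0$ has rank at most two and
norm tending to zero. This proves the first claim. For $H\le\frac34$, the
Hilbert--Schmidt norm satisfies
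\[
\|K_n^0\|_{HS}^2=a_n^{-2}\sum_{|k|<n}(n-|k|)R_Y^2(k)\sim Nw_n\to\infty ,
\]
and $A_n-K_n^0$ has bounded rank and norm. For $H>\frac34$, dominated convergence
of the kernels gives $\|A_n-A\|_{HS}\to0$. So the sequences $(\nu_{j,n})_j$
converge coordinatewise and their $\ell^2$ norms converge, which implies
convergence in $\ell^2$. The limit of $Nw_n$ follows from the asymptotics of $R_Y$.
Since $w_n\to0$, we have $\Lambda_n=o(N)$ in both cases.
\end{proof}

\section{The Conditional Asymptotic Normality}\label{cond}
We tilt the law until the conditioning value becomes the mean. This is a
classical route to conditional limit theorems \cite{DF}. A tilt that depends on
$n$ and approaches the boundary of its domain was used for Gaussian quadratic
forms by Bryc and Dembo \cite{BD}.

For $z<1/\nu_{1,n}$, let $\mathbb P_z$ have density proportional to $e^{zT_n/2}$
with respect to $\mathbb P$. This does not change conditional laws given $T_n$.
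Denote
\[
d_j=\frac1{1-z\nu_{j,n}},\qquad \lambda_j=\nu_{j,n}d_j,\qquad
\eta_j=\sqrt{d_j}\,\delta_j .
\]
Under $\mathbb P_z$ we have $U_j=\sqrt{d_j}(Z_j+\eta_j)$, with independent standard
normal $Z_j$. The variable $B_n$ keeps its law and remains independent of them.
Thus
\begin{equation}\label{tilt}
T_n=\sum_j\lambda_j(Z_j+\eta_j)^2,\qquad E_zT_n=\sum_j\lambda_j(1+\eta_j^2).
\end{equation}
The function $z\mapsto E_zT_n$ increases continuously from $0$ to $\infty$. Let
$z_n$ be the solution of
\[
E_{z_n}T_n=t_n:=Nf(\vartheta_n).
\]
Unless stated otherwise we take $z=z_n$, and we put
$\rho^2=2\sum_{j\ge2}\lambda_j^2$.

The sequence $(\lambda_j)$ is nonincreasing. The ratio $d_j/d_2$ for $j\geq2$ is
at least $1$ if $z_n\le0$, and at least $1-\nu_{2,n}/\nu_{1,n}$ if $z_n>0$. Since
$\nu_2<\nu_1$, we obtain
\begin{equation}\label{basic}
d_j\le C\quad\text{and}\quad
\frac{\lambda_j}{\lambda_2}\ge c\,\frac{\nu_{j,n}}{\nu_{2,n}}\quad(j\ge2),
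\qquad\sum_{j\ge2}\eta_j^2\le C .
\end{equation}
Moreover $\lambda_1\le t_n\le CN$, so Proposition~\ref{disc}(2) gives
\begin{equation}\label{eta}
\eta_1^2\le CN/n\to0 .
\end{equation}

\begin{prop}\label{local}
Let $L_n=\sum_{j\ge2}c_{j,n}Z_j$ with $\sum_{j\ge2}c_{j,n}^2\to\varsigma^2<\infty$.
Suppose that
\[
\text{\rm(a)}\ \ \lambda_2/\rho\to0\qquad\text{or}\qquad
\text{\rm(b)}\ \ \lambda_1/\rho\to\infty .
\]
Then, given $T_n=t_n$, we have $L_n\xrightarrow{law}\cN(0,\varsigma^2)$. In case
{\rm(b)}, the conditional law of $Z_1$ converges to the uniform law on $\{-1,1\}$.
\end{prop}

\begin{proof}
Write $T_n-t_n=\lambda_1Q_n+\rho R_n$, where
\[
Q_n=(Z_1+\eta_1)^2-1-\eta_1^2,\qquad
R_n=\rho^{-1}\sum_{j\ge2}\lambda_j(Z_j^2-1+2\eta_jZ_j).
\]
Fix $s\in\R$ and let $\Psi_n(\tau)=E_{z_n}e^{i\tau R_n+isL_n}$. This is \eqref{cf}
with $l_j=\lambda_j/\rho$ and $k_j=2l_j\eta_j$ for $j\ge2$. Here
$\sum l_j^2=\frac12$ and $\sum k_j^2\le Cl_2^2$.

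Divide the indices $j\ge2$ into the $16$ residue classes modulo $16$. By
monotonicity, the sum of $l_j^2$ over each class is at least
$\frac1{16}\sum_{j\ge17}l_j^2$. This is at least $c$, because $l_{17}\ge cl_2$ by
\eqref{basic}. Using $\prod(1+y_j)\ge1+\sum y_j$ within each class, we get
\[
|\Psi_n(\tau)|\le(1+c\tau^2)^{-4}.
\]
Termwise differentiation of \eqref{cf} shows that the first two derivatives of
$\log\Psi_n$ are bounded by $C(1+\tau^2)$. Hence
$|\Psi_n''(\tau)|\le C(1+\tau^2)^{-2}$. By Fourier inversion, the complex measure
$E_{z_n}[e^{isL_n};R_n\in\mathrm dy]$ has a continuous density $q_{n,s}$, and
\begin{equation}\label{q}
|q_{n,s}(y)|\le\frac C{1+y^2},\qquad
\int_\R q_{n,s}(y)\dif y\longrightarrow e^{-s^2\varsigma^2/2}.
\end{equation}
Put $\ell=\lambda_1/\rho$. Since $Z_1$ is independent of $(R_n,L_n)$, for bounded
continuous $F$ we have
\begin{equation}\label{ratio}
E\big[F(Z_1)e^{isL_n}\mid T_n=t_n\big]
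=\frac{E_{z_n}[F(Z_1)q_{n,s}(-\ell Q_n)]}{E_{z_n}[q_{n,0}(-\ell Q_n)]}.
\end{equation}
The corresponding identity holds for almost every value of $T_n$, and extends to
every positive value by continuity. Passing to subsequences, we may assume that
$\ell$ is bounded or tends to infinity.

Suppose that $\ell$ is bounded. Then (a) holds, so $\max l_j\to0$ and
$\sum k_j^2\to0$. By \eqref{cf}, $\Psi_n(\tau)\to e^{-(\tau^2+s^2\varsigma^2)/2}$, and
the convergence holds in $L^1$ by domination. Thus
$q_{n,s}\to e^{-s^2\varsigma^2/2}\phi$ uniformly, where $\phi$ is the standard
normal density. As $(\ell Q_n)$ is tight, $E_{z_n}\phi(\ell Q_n)\ge c$. So
\eqref{ratio} with $F=1$ tends to $e^{-s^2\varsigma^2/2}$.

Suppose that $\ell\to\infty$. On $[-\frac12,\frac12]$, the measure
$E_{z_n}[F(Z_1);Q_n\in\mathrm dy]$ has density
\[
g_n(y)=\frac{(F\phi)(\sqrt{1+\eta_1^2+y}-\eta_1)
+(F\phi)(-\sqrt{1+\eta_1^2+y}-\eta_1)}{2\sqrt{1+\eta_1^2+y}} .
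\]
By \eqref{eta}, $g_n$ converges uniformly there to a continuous function. Using
\eqref{q} and dominated convergence, we obtain
\begin{align*}
\ell\,E_{z_n}[F(Z_1)q_{n,s}(-\ell Q_n)]
&=\int_{|y|\le\ell/2}g_n(-y/\ell)\,q_{n,s}(y)\dif y+O(1/\ell)\\
&\longrightarrow\phi(1)\,\frac{F(1)+F(-1)}2\,e^{-s^2\varsigma^2/2}.
\end{align*}
The denominator of \eqref{ratio} is the case $F=1$, $s=0$. Both assertions follow.
\end{proof}

\noindent{\it Proof of Theorem~\ref{main}.}
We treat (1) and (2) together. First, we show that
\begin{equation}\label{zn}
z_n\longrightarrow z_\infty:=x\wedge\nu_1^{-1}.
\end{equation}
For fixed $z<1/\nu_1$, \eqref{tilt} and Proposition~\ref{disc} give
\[
E_zT_n-Nf(\theta)=z\sum_j\frac{\nu_{j,n}^2}{1-z\nu_{j,n}}+O(1).
\]
If $H\le\frac34$, the sum is asymptotic to $\Lambda_n$. Indeed
$\Lambda_n\to\infty$, the first $J$ terms are bounded, and the remaining
denominators are close to one when $J$ is large. Hence
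$(E_zT_n-Nf(\theta))/(Nw_n)\to z$. If $H>\frac34$, this ratio is bounded. In both
cases it is increasing in $z$ and equals $x_n$ at $z=z_n<1/\nu_{1,n}$. This proves
\eqref{zn} in the situations (1) and (2).

Second, we check the assumption of Proposition~\ref{local}. If $H\le\frac34$, then
\eqref{basic} gives $\rho^2/\lambda_2^2\ge c\sum_{j\ge2}\nu_{j,n}^2\to\infty$, so
(a) holds. If $z_n\to-\infty$, then $\lambda_j/\lambda_2\to1$ for each fixed $j$, so
(a) holds again. In the remaining case $H>\frac34$ and $z_n\to1/\nu_1$. Then $\rho$
is bounded and $\lambda_1\to\infty$, so (b) holds.

Third, by \eqref{dec}, \eqref{basic} and Proposition~\ref{disc}(4),
\[
G_n=B_n+b_{1,n}U_1+L_n+o(1),\qquad L_n=\sum_{j\ge2}b_{j,n}\sqrt{d_j}\,Z_j,
\]
with a deterministic error term. On $\{T_n=t_n\}$ we have $U_1^2\le CN$. Hence
$|b_{1,n}U_1|\le C\sqrt{N/n}\to0$. By \eqref{zn} and the weak convergence of $\pi_n$,
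\[
\sum_{j\ge2}b_{j,n}^2d_j\longrightarrow V(z_\infty)-\kappa_- .
\]
For $z_\infty=-\infty$ this uses $\pi_\infty(\{0\})=0$. By
Proposition~\ref{local}, the conditional law of $G_n-B_n$ converges weakly to
$\cN(0,V(z_\infty)-\kappa_-)$. The conditional law of $G_n$ is its convolution with
$\cN(EB_n,\beta_n^2)$, where $EB_n\to0$ and $\beta_n^2\to\kappa_->0$. So the
conditional densities of $G_n$ converge pointwise to the density of
$\cN(0,V(z_\infty))$. Scheff\'e's lemma completes the proof of (1) and (2).

Now we prove (3), working under $\mathbb P$. Let $T=\sum_j\nu_j(Z_j^2-1)$ and
$\psi(\tau)=Ee^{i\tau T}$. Since $\psi$ decays faster than any power, $T$ has a
continuous density $p$. We claim that $p>0$ on $\R$. Jensen's inequality in
\eqref{four}, applied to the orthonormal functions $\sqrt2\sin(2\pi jx)$, gives
$\sum_j\nu_j\ge c_H\sum_j(2\pi j)^{1-2H}=\infty$. Hence
$\sum_{j\ge2}\nu_j(Z_j^2-1)$ is unbounded below, as one sees by requiring
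$Z_j^2\le\frac12$ for $2\le j\le J$ with $J$ large. The independent term
$\nu_1(Z_1^2-1)$ has a positive continuous density on $(-\nu_1,\infty)$, and the
claim follows by convolution.

By Proposition~\ref{disc}, $t_n-ET_n\to y:=1+\gamma_Hx$. Apply \eqref{cf} with
$l_j=\nu_{j,n}$, $k_j=2\nu_{j,n}\delta_j$ and $c_j=b_{j,n}$. Since $\sum k_j^2\to0$,
the same proposition gives
\[
Ee^{i\tau(T_n-ET_n)+is(G_n-B_n)}\longrightarrow
\psi(\tau)\,e^{-s^2(V(2i\tau)-\kappa_-)/2}.
\]
The first four factors of \eqref{cf} bound the left side in modulus by
$C/(1+\tau^2)$. Inverting in $\tau$, we find that the conditional characteristic
function of $G_n-B_n$ converges to
\[
\chi(s)=\frac1{2\pi p(y)}\int_\R e^{-i\tau y}\psi(\tau)\,
e^{-s^2(V(2i\tau)-\kappa_-)/2}\dif\tau .
\]
This is the characteristic function of $\sum_{j\geq2}b_jZ_j$ given $T=y$.
Convergence of the law of $G_n$ in total variation follows as before.

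It remains to show that the limit is not normal. The function $\chi$ is even and
entire. For $h\ge0$ we have
\[
|\psi(\tau+ih)|=Ee^{-hT}\prod_j\Big(1+\frac{4\tau^2\nu_j^2}{(1+2h\nu_j)^2}\Big)^{-1/4},
\qquad|V(2i\tau-2h)-\kappa_-|\le V(-2h)-\kappa_- .
\]
We may therefore move the line of integration to $\R+ih$. Taking $h$ large, we
obtain $|\chi(s)|\le C_\varepsilon e^{\varepsilon|s|^2}$ on $\mathbb C$ for every
$\varepsilon>0$. If $e^{-\kappa_-s^2/2}\chi(s)$ were a normal characteristic
function, this bound would force $\chi\equiv1$. On the other hand,
$(1-2i\tau\nu_j)^{-1}$ is the characteristic function of $\nu_j\mathcal E$, where
$\mathcal E$ is exponential with mean $2$. Hence
\[
-\chi''(0)=\sum_{j\ge2}b_j^2\,\frac{E\,p(y-\nu_j\mathcal E)}{p(y)}>0,
\]
a contradiction. \qed

\medskip
\noindent{\it Proof of Corollary~\ref{zone}.}
The function $x\mapsto V(x\wedge\nu_1^{-1})$ is continuous and positive on the
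compact set $[-\infty,\infty]$. So (1) follows from Theorem~\ref{main} by passing to
subsequences. By (1) and \eqref{alpha}, the convergence in (2) holds if and only
if $V(x_n\wedge\nu_1^{-1})\to1$ and $\mu n^{1-H}(\vartheta_n-\theta)\to0$. Since $V$
is strictly increasing, the first condition means $x_n\to0$. Finally,
$|x_n|\asymp n^{2H-1}|\vartheta_n-\theta|$ because $f'(\theta)>0$. \qed

\section{The Spurious Trend and The Large Deviations}

\noindent{\it Proof of Theorem~\ref{trend}.}
(1) Take $\vartheta_n=\vartheta$ in Section~\ref{cond}. Then $t_n>ET_n$, so
$0<z_n<1/\nu_{1,n}$. By \eqref{basic} and Proposition~\ref{disc},
\[
\sum_{j\ge2}\lambda_j(1+\eta_j^2)=Nf(\theta)+O(1+\Lambda_n),\qquad
\rho^2=O(\Lambda_n).
\]
As $\Lambda_n=o(N)$, \eqref{tilt} and \eqref{eta} give $\lambda_1\sim N\Delta$.
Thus we are in case (b) of Proposition~\ref{local}. For $g\in L^2(0,1)$,
\[
\ip Wg=G_n\ip1g+\sqrt{\lambda_1}(Z_1+\eta_1)\ip{\varphi_{1,n}}g
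+\sum_{j\ge2}\sqrt{\lambda_j}\ip{\varphi_{j,n}}g(Z_j+\eta_j).
\]
The first term is conditionally tight by Theorem~\ref{main}. In the last sum, both
the coefficients and $(\eta_j)$ are bounded in $\ell^2$. So it is conditionally
tight by Proposition~\ref{local}, applied along subsequences. Divide by $\sqrt N$
and set $\epsilon_n=\operatorname{sign}Z_1$. The last assertion of
Proposition~\ref{local} gives the result.

(2) Replace $P$ by the identity, so that $T_n=\|W\|^2$ is expanded in the
eigenvectors of $K_n$. The gap below the largest eigenvalue of $K$ now comes from
Jentzsch's theorem. The estimates for $\delta_1$, $\sum_j\delta_j^2$ and $\Lambda_n$
in Proposition~\ref{disc} did not use parity, and their proofs are unchanged. The
trace is $Nf(\theta)+o(1)$. Hence \eqref{basic}, \eqref{eta} and
Proposition~\ref{local} hold. The argument for (1) applies, with the term
$G_n\ip1g$ absent. Taking $g=1$ gives the statement on $\bar X$. \qed

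\medskip
\noindent{\it Proof of Theorem~\ref{ldp}.}
Let $F_n=(T_n/N-f(\theta),G_n/\sqrt N)$ be the pair in the statement. Let $F_n'$ be
the same pair with the terms $j=1$ removed from \eqref{dec}. For fixed $z<1/\nu_2$,
\[
\log E\exp\Big(\frac z2\sum_{j\ge2}\nu_{j,n}U_j^2\Big)
=\frac12\sum_{j\ge2}\big(\log d_j+z\nu_{j,n}d_j\delta_j^2\big)
=\frac z2Nf(\theta)+O(1+\Lambda_n).
\]
Under the corresponding tilt, $G_n-b_{1,n}U_1$ is Gaussian with mean $o(1)$ and
variance $V(z)+o(1)$. Therefore, with $\zeta=(z/2,s)$,
\[
N^{-1}\log Ee^{N\ip\zeta{F_n'}}\longrightarrow\Phi(\zeta)=\tfrac12s^2V(z),
\qquad z<1/\nu_2,\ s\in\R .
\]
The same limit holds for $F_n$ when $z<1/\nu_1$. Maximizing over $s$ in
Theorem~\ref{GE}(1) gives the upper bound with rate $I$. The function $I$ is lower
semicontinuous, is infinite for $y<0$, and is at least
$y/(2\nu_1)+x^2/(2\kappa_+)$. So it is a good rate function.

For the lower bound, let $y>0$ and $x\in\R$. If $y\ge c_*x^2$, take $z=1/\nu_1$.
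Otherwise, choose $z<1/\nu_1$ with $x^2V'(z)/V(z)^2=y$, which is possible because
$V'(-\infty)=0$. Put $s=x/V(z)$ and $y'=s^2V'(z)$. Then $\nabla\Phi(\zeta)=(y',x)$
and $y'\le y$, with $y'=y$ in the second case. By Theorem~\ref{GE}(2), $F_n'$ lies in
any given neighborhood of $(y',x)$ with probability at least
\[
\exp\Big(-\frac N2\Big(zy'+\frac{x^2}{V(z)}+o(1)\Big)\Big).
\]
Independently, $\nu_{1,n}U_1^2/N$ lies in any given bounded neighborhood of $y-y'$
with probability at least $\exp\big(-N(\frac{y-y'}{2\nu_1}+o(1))\big)$. On that
event $b_{1,n}U_1/\sqrt N\to0$. In both cases the two rates add up to
$\frac12(zy+x^2/V(z))\le I(y,x)$. This proves the lower bound at points with $y>0$.
It extends to $y=0$ because $I(y,x)\le I(0,x)+y/(2\nu_1)$ for $y>0$.

Comparing the lower bound just proved with the upper bound on small balls, we see
that the chosen $z$ attains the supremum defining $I$. This gives the additive
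formula for $y\ge c_*x^2$; at the origin it is obvious. If $y<c_*x^2$, the
derivative of $zy+x^2/V(z)$ at $z=1/\nu_1$ is negative, so the supremum is
strictly larger than the value at that point. \qed

\section{Numerical Illustration}
The table evaluates the closed formulas for $\kappa_-$ and for the upper bound on
$\kappa_+$, rounded to three decimals. No simulation is involved. The value
$H=0.58$ is the one used in the experiments of \cite{Lu}.
\[
\begin{array}{c|ccc}
H&0.58&0.75&0.90\\ \hline
\kappa_-&0.997&0.983&0.985\\
H4^{1-H}&1.038&1.061&1.034
\end{array}
\]
For $H=0.58$, the zone of asymptotic independence in Corollary~\ref{zone}(2) is
$\vartheta_n-\theta=o(n^{-0.16})$ if $\alpha=0$, and $o(n^{-0.42})$ otherwise.

Consider also the nominal $95\%$ interval $\bar X\pm1.96\,\sigma n^{H-1}$ for $\mu$,
with the true $\sigma$. In cases (1) and (2) of Theorem~\ref{main}, its limiting
conditional coverage lies between $94.2\%$ and $95.3\%$. Given a fixed
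overestimate by $\tilde\theta_n$ instead, its coverage tends to zero by
Theorem~\ref{trend}(2).

\begin{thebibliography}{99}
\bibitem{Ade} R. K. Adenstedt, On large-sample estimation for the mean of a
stationary random sequence, \emph{Ann. Statist.} 2 (1974), 1095--1107.
\bibitem{BR} B. Bercu and A. Richou, Large deviations for the Ornstein--Uhlenbeck
process with shift, arXiv:1311.7039.
\bibitem{BK} T. H. Berlin and M. Kac, The spherical model of a ferromagnet,
\emph{Phys. Rev.} 86 (1952), 821--835.
\bibitem{BD} W. Bryc and A. Dembo, Large deviations for quadratic functionals of
Gaussian processes, \emph{J. Theoret. Probab.} 10 (1997), 307--332.
\bibitem{CTL} Y. Chen, L. Tian and Y. Li, Second moment estimator for an AR(1)
model driven by a long memory Gaussian noise, arXiv:2008.12443.
\bibitem{CS} Z.-Q. Chen and R. Song, Two-sided eigenvalue estimates for
subordinate processes in domains, \emph{J. Funct. Anal.} 226 (2005), 90--113.
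\bibitem{CK} P. Chigansky and M. Kleptsyna, Exact asymptotics in eigenproblems for
fractional Brownian covariance operators, \emph{Stochastic Process. Appl.} 128
(2018), 2007--2059.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd ed., Springer, 1998.
\bibitem{DF} P. Diaconis and D. Freedman, Conditional limit theorems for
exponential families and finite versions of de Finetti's theorem,
\emph{J. Theoret. Probab.} 1 (1988), 381--410.
\bibitem{Dou} S. Douissi, Berry Esseen bounds for fractional Vasicek type
processes: continuous and high-frequency regimes, arXiv:2611.23985.
\bibitem{Gin} M. S. Ginovyan, Asymptotic behavior of the variance of the BLUE for
the mean of stationary processes, arXiv:2604.17705.
\bibitem{Hos} J. R. M. Hosking, Asymptotic distributions of the sample mean,
autocovariances, and autocorrelations of long-memory time series,
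\emph{J. Econometrics} 73 (1996), 261--284.
\bibitem{Lu} Y. Lu, Moment estimator for an AR(1) model with non-zero mean driven
by a long memory Gaussian noise, arXiv:2208.01927.
\bibitem{Luk} J. Lukkarinen, Multi-state condensation in Berlin--Kac spherical
models, arXiv:1806.01806.
\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo, An elementary approach to a
Girsanov formula and other analytical results on fractional Brownian motions,
\emph{Bernoulli} 5 (1999), 571--587.
\bibitem{NT} I. Nourdin and T. T. D. Tran, Statistical inference for Vasicek-type
model driven by Hermite processes, \emph{Stochastic Process. Appl.} 129 (2019),
3774--3791.
\bibitem{ST} A. Samarov and M. S. Taqqu, On the efficiency of the sample mean in
long-memory noise, \emph{J. Time Ser. Anal.} 9 (1988), 191--200.
\bibitem{VM} A. Valov and B. Meerson, Anomalous scaling and phase transition in
large deviations of dynamical observables of stationary Gaussian processes,
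arXiv:2511.22622.
\end{thebibliography}
\end{document}
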